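\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Free}{\mathrm{Free}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Trelax}{T_{\mathrm{relax}}}
\newcommand{\Tmix}{T_{\mathrm{mix}}}

\title{Limits of Rapid Mixing for Random Independent Sets\\ of a Given Size on Arbitrary Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efthymiou, Hayes, \v{S}tefankovi\v{c}, and Vigoda (2023) proved that the Glauber dynamics for a uniformly random independent set has optimal relaxation time on every tree, whatever its degrees. We ask how much of this survives when the size $k$ of the independent set is prescribed. The corresponding chain is the down-up walk. On $n$-vertex trees of maximum degree $\Delta$, the known general mixing bounds for it require $k=O(n/\Delta)$.

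We determine its worst-case mixing time up to a constant factor in the exponent. Let $1\le j\le cn$, where $c>0$ is an absolute constant. Over trees with at most $n$ vertices, and sizes $k$ at least $j$ below the independence number $\alpha$, the largest mixing time is $(2j)^{\Theta(n/j)}$. The lower bound holds on trees of maximum degree $4$. In particular, for small fixed $\varepsilon$ the worst case for $k\le(1-\varepsilon)\alpha$ is $n^{\Theta(1/\varepsilon)}$. Density $k/n=1/2$ is the threshold between polynomial and exponential worst-case mixing. We also show that the optimal relaxation time $O(k)$ holds on every tree when $k\le n/10^4$, with no dependence on the degrees.
\end{abstract}

\section{Introduction}

This paper concerns random independent sets of a prescribed size in an arbitrary tree. Let $T=(V,E)$ be a tree with $n$ vertices and independence number $\alpha=\alpha(T)$. Trees are bipartite, so $\alpha\ge n/2$. For $1\le k\le\alpha$, let $\Omega_k$ be the collection of independent sets of size $k$, and let $\pi$ be the uniform distribution on $\Omega_k$. Equivalently, $\pi$ is the hard-core model, at any fugacity $\lambda>0$, conditioned on having $k$ occupied vertices.

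The analogue of the Glauber dynamics for $\pi$ is the \emph{down-up walk}. In a step from $X_t\in\Omega_k$, a uniformly random vertex of $X_t$ is removed. The remaining set is then extended by one vertex, chosen uniformly among those that give a member of $\Omega_k$. We measure convergence by the relaxation time $\Trelax$ and the mixing time $\Tmix$, defined in Section~\ref{sec:prelim}.

When the size is not constrained, trees behave very well. Efthymiou, Hayes, \v{S}tefankovi\v{c}, and Vigoda~\cite{EHSV} showed that the Glauber dynamics has relaxation time $O(n)$ on every tree for $\lambda\le1.3$. This includes the uniform distribution on all independent sets. Chen, Yang, Yin, and Zhang~\cite{CYYZ} extended the range to $\lambda<e^2$. Our main result shows that for the uniform distribution on $\Omega_k$ no fixed polynomial bound is possible, even for bounded degrees and $k<n/2$.

\begin{theorem}\label{thm:lower}
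There is an absolute constant $c>0$ with the following property. For all integers $n,j$ with $1\le j\le cn$, there are a tree $T$ of maximum degree $4$ with $n'\le n$ vertices and a size $1\le k\le n'/2-j\le\alpha(T)-j$ such that the down-up walk on $\Omega_k$ has
\[
\Trelax\ \ge\ (2j)^{cn/j}.
\]
\end{theorem}

Up to the constant in the exponent, no tree is slower.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for every $n$-vertex tree $T$ and all integers $j,k\ge1$ with $k\le\alpha(T)-j$, the down-up walk on $\Omega_k$ has
\[
\Trelax,\ \Tmix\ \le\ (2j)^{Cn/j}.
\]
For $k=\alpha(T)$ the bound holds with $j=1$.
\end{theorem}

The two theorems locate the boundary of polynomial mixing and give the rate at which the exponent grows near it.

\begin{corollary}\label{cor:threshold}
There is an absolute constant $\varepsilon_0>0$ such that the following statements hold for each fixed $0<\varepsilon\le\varepsilon_0$ and $1/2\le\rho<1$.
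\begin{enumerate}
\item[(a)] On every tree, $\Tmix\le n^{O(1/\varepsilon)}$ for $k\le(1-\varepsilon)\alpha$, and hence for $k\le(1/2-\varepsilon)n$.
\item[(b)] There are arbitrarily large trees of maximum degree $4$, and sizes $k\le(1/2-\varepsilon)n$, for which $\Tmix\ge n^{\Omega(1/\varepsilon)}$.
\item[(c)] There is a sequence of trees and sizes with $k/n\to\rho$ for which $\Tmix\ge e^{\Omega_\rho(n)}$.
\end{enumerate}
\end{corollary}

At a small constant density, the conclusion of~\cite{EHSV} does carry over to a prescribed size.

\begin{theorem}\label{thm:optimal}
For every $n$-vertex tree and every $1\le k\le n/10^4$, the down-up walk on $\Omega_k$ has $k/2\le\Trelax\le128k$.
\end{theorem}

Thus the largest density up to which all trees have optimal relaxation time is at least $10^{-4}$ and, by Theorem~\ref{thm:lower}, strictly less than $1/2$. We do not determine its value, and we have not optimized any constants.

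Earlier work on the down-up walk treats graphs of maximum degree $\Delta$. Bubley and Dyer~\cite{BD} proved rapid mixing at densities below $1/(2\Delta+2)$. Alev and Lau~\cite{AL} proved it for $k\le n/(\Delta+|\lambda_{\min}|)$, where $\lambda_{\min}$ is the least adjacency eigenvalue. Jain, Michelen, Pham, and Vuong~\cite{JMPV} obtained mixing time $O(k\log n)$ for constant $\Delta$ at all densities below the computational threshold, which is asymptotic to $e/((1+e)\Delta)$. (Some of these results are stated for the Metropolis version of the walk.) All three ranges are $O(n/\Delta)$, also on trees. We know of no earlier polynomial bound that holds for all trees at a constant density.

For the Glauber dynamics at an arbitrary fixed fugacity, Berger, Kenyon, Mossel, and Peres~\cite{BKMP} proved polynomial mixing on trees of bounded degree. Eppstein and Frishberg~\cite{EF} proved the bound $n^{O(1+|\log\lambda|)}$ on all trees. Restrepo, \v{S}tefankovi\v{c}, Vera, Vigoda, and Yang~\cite{RSVVY} proved a polynomial slowdown at large fugacity, using boundary conditions that imitate the broadcasting process. These results do not apply directly to $\Omega_k$, because the Glauber dynamics is free to change the size. The size is also delicate on trees. The sequence $|\Omega_k|$ need not be log-concave~\cite{KL,Galvin}, although Fang, Lu, Nevo, Yao, and Zheng~\cite{FLNYZ} recently showed that for large forests it is log-concave on $n/5\le k\le17\alpha/25$.

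The proof of Theorem~\ref{thm:lower} takes the idea of imitating the broadcasting process from~\cite{RSVVY}, and the recursive majority test function from~\cite{BKMP}. To reach the right exponent we use bounded-degree gadgets of size $O(M)$ that realize the process exactly, with noise $2^{-\Omega(M)}$. A symmetry then places both phases in a single $\Omega_k$.

Theorem~\ref{thm:upper} uses canonical paths with the encoding technique of Jerrum and Sinclair~\cite{JS}. For the Glauber dynamics one can turn $I$ into $J$ by sweeping along an ordering of small width~\cite{BKMP}, but such a sweep does not preserve the size. We run two sweeps, synchronized by the mountain climbing theorem so that their effects on the size cancel. The few vertices lost at the two fronts are replaced by copying part of a maximum independent set.

Theorem~\ref{thm:optimal} uses a Bochner-type identity, in the spirit of Boudou, Caputo, Dai Pra, and Posta~\cite{BCDP}. The difficulty is that $k$ vertices of high degree can block the whole tree. We apply the identity to a reweighted distribution that excludes such states, and then show that the walk quickly reaches the region where the weights equal $1$.

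Section~\ref{sec:prelim} collects definitions and standard tools. Theorems~\ref{thm:lower}, \ref{thm:upper} and~\ref{thm:optimal} are proved in Sections~\ref{sec:lower}, \ref{sec:upper} and~\ref{sec:optimal}, which can be read independently. Corollary~\ref{cor:threshold} is proved in Section~\ref{sec:cor}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Standard Definitions}

We write $S+v$ for $S\cup\{v\}$ and $S-v$ for $S\setminus\{v\}$. For an independent set $S$, let $\Free(S)$ be the set of vertices that are neither in $S$ nor adjacent to $S$.

The transition matrix $P$ of the down-up walk is symmetric. Put $L=k(\mathrm{Id}-P)$. For $f:\Omega_k\to\R$ we have
\begin{equation}\label{eq:form}
\cE(f):=\sum_{I\in\Omega_k}f(I)\,(Lf)(I)=\sum_{S\in\Omega_{k-1}}\ \min_{a\in\R}\sum_{v\in\Free(S)}\bigl(f(S+v)-a\bigr)^2 .
\end{equation}
The up step is the adjoint of the down step, so $P$ has no negative eigenvalues. The relaxation time is $\Trelax=1/(1-\lambda_2)$, where $\lambda_2$ is the second largest eigenvalue of $P$. (We set $\Trelax=1$ if $|\Omega_k|=1$.) Equivalently, with $X_0\sim\pi$,
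\begin{equation}\label{eq:variational}
\Trelax=\max_{f\text{ nonconstant}}\frac{\Var_\pi(f)}{\frac12\E\,(f(X_0)-f(X_1))^2}.
\end{equation}
The mixing time $\Tmix$ is the first time at which, from every start, the walk is within total variation distance $1/(2e)$ of $\pi$. Since $|\Omega_k|\le2^n$, the usual spectral bounds~\cite[Chapter 12]{LP} give
\begin{equation}\label{eq:mix}
\Trelax-1\le\Tmix\le(n+3)\Trelax .
\end{equation}

\subsection{The Hard-Core Model on a Tree}

The hard-core model $\mu$ with fugacity $\lambda$ gives each independent set $I$ probability proportional to $\lambda^{|I|}$. In a rooted tree, the \emph{odds} $R_v$ of a vertex $v$ are the odds that $v$ is occupied in the hard-core model on the subtree rooted at $v$. They satisfy
\begin{equation}\label{eq:recursion}
R_v=\lambda\prod_{u\text{ child of }v}(1+R_u)^{-1}.
\end{equation}
Under $\mu$, given the state of $v$, the subtrees of its children are independent of one another and of the rest of the tree. If $v$ is occupied, its children are unoccupied. Otherwise a child $u$ is occupied with probability $R_u/(1+R_u)$.

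\subsection{Paths of Swaps}

A \emph{swap} is a move between two members of $\Omega_k$ that share $k-1$ vertices. Each swap has transition probability at least $1/n^2$. The canonical path bound~\cite{Sinclair} therefore takes the following form.

\begin{lemma}\label{lem:paths}
Suppose that each ordered pair of states is joined by a path of at most $\ell$ swaps, and that each state lies on the paths of at most $K|\Omega_k|$ pairs. Then $\Trelax\le n^2\ell K$.
\end{lemma}

The next fact is a special case of a result of Kami\'nski, Medvedev, and Milani\v{c}~\cite{KMM}. It shows in particular that the walk is irreducible.

\begin{lemma}\label{lem:exchange}
Any $I,J\in\Omega_k$ are joined by a path of $|I\setminus J|$ swaps that changes only vertices of the symmetric difference $I\triangle J$.
\end{lemma}

\begin{proof}
Let $s=|I\setminus J|\ge1$. The forest induced by $I\triangle J$ has fewer than $2s$ edges, so some $v\in J\setminus I$ has at most one neighbor in $I\setminus J$. It has none in $I\cap J$. Add $v$ and remove that neighbor, or any vertex of $I\setminus J$ if there is no such neighbor. Then repeat.
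\end{proof}

\section{Slow Mixing on Trees of Degree Four}\label{sec:lower}

We begin the proof of Theorem~\ref{thm:lower} by describing the trees.

Define rooted gadgets $G_i$ as follows. The gadget $G_0$ is a single vertex. The root of $G_{i+1}$ has two children, and each of them has a single child, which is the root of a copy of $G_i$. By induction, $G_i$ has $2^{i+2}-3$ vertices, and its non-root vertices have a perfect matching.

Let $h\ge1$, $m\ge9$ and $M=2^m$. The \emph{core} consists of two complete ternary trees of height $h$, whose roots $r,r'$ are joined by an edge. Identify each leaf of the core with the root of its own copy of $G_m$. Give each such leaf one further child, called an \emph{idle} vertex, which is the root of a copy of $G_{m+4}$. Call the result $T_{h,m}$. It has maximum degree $4$, and its number of vertices is
\[
n'=3^{h+1}-1+2\cdot3^h(68M-7)\le136M\,3^h .
\]

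\begin{lemma}\label{lem:slow}
There is a size $1\le k\le n'/2-3^{h-2}$ for which the down-up walk on $T_{h,m}$ has $\Trelax\ge2^{Mh/16}$.
\end{lemma}

We first deduce the theorem and then return to the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $c=1/(2\cdot10^6)$. Let $h\ge2$ be the least integer with $3^{h-2}\ge j$. Then $3^h<27j$ and $2^h\ge(2j)^{1/2}$. Let $M$ be the largest power of two with $3672Mj\le n$. Since $j\le cn$, we have $M\ge2^9$, and by maximality $M>n/(7344j)$. The tree $T_{h,m}$ has at most $136\cdot27Mj\le n$ vertices. Lemma~\ref{lem:slow} gives a size $k\le n'/2-j$ with $\Trelax\ge(2j)^{M/32}\ge(2j)^{cn/j}$.
\end{proof}

The distribution $\pi$ does not depend on the fugacity, so we may choose one that suits the analysis. Orient each half of $T_{h,m}$ away from its root.

\begin{claim}\label{clm:fixed}
There is $x\ge2^{M/8}$ such that, at fugacity $\lambda=x(1+x)^3$, every core vertex has odds $x$ and every idle vertex has odds at most $10^{-3}$.
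\end{claim}

\begin{proof}
Let $x$ range over $[2^{M/8},2^M]$ and put $\lambda=x(1+x)^3$, so that $4000\le\lambda\le2^{4M+3}$. Write the odds of the root of $G_i$ as $\lambda/y_i$. By~\eqref{eq:recursion},
\[
y_0=1,\qquad y_{i+1}=\Bigl(1+\frac{\lambda y_i}{\lambda+y_i}\Bigr)^2 .
\]
Hence $\frac14\min\{y_i,\lambda\}^2\le y_{i+1}\le4y_i^2$. Also $y_1>3.9$ and $y_2>16$. By induction, for $i\ge2$,
\begin{equation}\label{eq:y}
\min\bigl\{4\cdot2^{2^{i-1}},\ \lambda^2/4\bigr\}\ \le\ y_i\ \le\ \tfrac14\cdot4^{2^i}.
\end{equation}
The odds of an idle vertex are therefore
\[
z=\lambda/y_{m+4}\le\max\{2^{3-4M},4/\lambda\}\le10^{-3}.
\]

A leaf of the core has odds $\lambda/(y_m(1+z))$. This equals $x$ exactly when
\begin{equation}\label{eq:fixed}
(1+x)^3=y_m(1+z).
\end{equation}
At $x=2^{M/8}$ the left side is less than both $2^{M/2}$ and $\lambda^2/4$, so by~\eqref{eq:y} it is less than the right side. At $x=2^M$ the left side exceeds $2^{3M}$, while the right side is at most $2^{2M}$. Both sides are continuous in $x$, so~\eqref{eq:fixed} has a solution. Since $\lambda/(1+x)^3=x$, all other core vertices then have odds $x$ as well.
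\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
Let $\mu$ be the hard-core model at the fugacity of Claim~\ref{clm:fixed}, and put $\delta=1/(1+x)\le2^{-M/8}$. Let $\sigma_v$ be the indicator of $v\in I$. Given the state of a core vertex, each of its children in the core has the opposite state with probability at least $1-\delta$. The pair $(\sigma_r,\sigma_{r'})$ takes the values $(1,0)$, $(0,1)$, $(0,0)$ with probabilities proportional to $x,x,1$.

Define $\varphi_v\in\{0,1\}$ for core vertices $v$ recursively. For a leaf of the core, $\varphi_v=\sigma_v$. For any other core vertex, $\varphi_v$ is the opposite of the majority of the values at its three children. We claim that
\begin{equation}\label{eq:error}
\mu(\varphi_v\ne a\mid\sigma_v=a)\le\delta\qquad\text{for }a\in\{0,1\}.
\end{equation}
This is trivial at the leaves. If it holds at each child $u$ of $v$, then
\begin{equation}\label{eq:child}
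\mu(\varphi_u=a\mid\sigma_v=a)\le2\delta .
\end{equation}
An error at $v$ requires $\varphi_u=a$ for two children. This has conditional probability at most $3(2\delta)^2\le\delta$, which proves~\eqref{eq:error} and~\eqref{eq:child} throughout the core.

Call a core leaf below $r$ \emph{pivotal} if changing its input to the recursion changes $\varphi_r$. This requires that, at each of its $h$ proper ancestors, the two children off the path to the leaf have different values. Condition on the states along that path. The $h$ events are then independent, and by~\eqref{eq:child} each has probability at most $4\delta$. So the event $\mathcal P$ that some leaf is pivotal satisfies
\begin{equation}\label{eq:pivotal}
\mu(\mathcal P)\le(12\delta)^h .
\end{equation}

Next we choose $k$. Let $N$ be the number of occupied idle vertices, and let
\[
\mathcal A=\{\varphi_r=1,\ \varphi_{r'}=0,\ N\le3^h/18\}.
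\]
There are $2\cdot3^h$ idle vertices, each occupied with probability at most $10^{-3}$. By~\eqref{eq:error} and Markov's inequality,
\[
\mu(\mathcal A)\ge\frac{x}{1+2x}-2\delta-0.036\ge\frac14 .
\]
The core has $\kappa=3^{h+1}-1$ vertices and a matching of size $2\cdot3^{h-1}$. The vertices that are neither idle nor in the core have a perfect matching. Hence every $I\in\mathcal A$ satisfies
\[
|I|\le\frac{n'-\kappa-2\cdot3^h}{2}+\bigl(\kappa-2\cdot3^{h-1}\bigr)+N\le\frac{n'}2-\frac{3^h}{6}+N\le\frac{n'}2-3^{h-2}.
\]
The empty set is not in $\mathcal A$, because it has $\varphi_r=\varphi_{r'}$. So there is $1\le k\le n'/2-3^{h-2}$ with $\mu(\mathcal A\cap\Omega_k)\ge1/(2n')$.

We use $\varphi_r$ as the test function in~\eqref{eq:variational}, with $\pi=\mu(\cdot\mid\Omega_k)$. Exchanging the two halves of the tree preserves $\mu$ and $\Omega_k$, and it maps $\mathcal A$ into $\{\varphi_r=0\}$. Thus both values of $\varphi_r$ have $\pi$-probability at least $1/(2n'\mu(\Omega_k))$. One of them has probability at least $1/2$, so
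\[
\Var_\pi(\varphi_r)\ge\frac{1}{4n'\mu(\Omega_k)} .
\]
If $\varphi_r(X_0)\ne\varphi_r(X_1)$, then one of these values differs from $\varphi_r(X_0\cap X_1)$, so $X_0$ or $X_1$ lies in $\mathcal P$. By~\eqref{eq:pivotal}, the denominator in~\eqref{eq:variational} is at most $\pi(\mathcal P)\le(12\delta)^h/\mu(\Omega_k)$. Therefore
\[
\Trelax\ge\frac{(12\delta)^{-h}}{4n'}\ge\Bigl(\frac{2^{M/8}}{36\cdot544M}\Bigr)^h\ge2^{Mh/16},
\]
where the last step uses $M\ge512$.
\end{proof}

\section{Canonical Paths of Constant Size}\label{sec:upper}

This section proves Theorem~\ref{thm:upper}. Put
\[
w=\lceil\log_2(2j)\rceil\qquad\text{and}\qquad\Lambda=11wn/j .
\]
We will show that
\begin{equation}\label{eq:goal}
\Trelax\le(2n)^{14}\,4^{7\Lambda}.
\end{equation}
If $j<8w$ then $\Lambda>n$, and~\eqref{eq:goal} follows from Lemmas~\ref{lem:paths} and~\ref{lem:exchange} with $\ell=n$ and $K=2^n$. This argument also covers $k=\alpha$ with $j=1$. From now on assume $j\ge8w$ and $k\le\alpha-j$.

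We use a centroid decomposition that stops at components of size $n/j$.

\begin{lemma}\label{lem:order}
There is a partition of $V$ into nonempty sets $B_1,\dots,B_m$, each of size at most $n/j$, with the following property. For each $i$, some set $C_i$ of at most $w$ vertices meets every edge between $B_1\cup\dots\cup B_i$ and its complement.
\end{lemma}

\begin{proof}
We show by induction on $t$ that sets $C_i$ of size $t$ suffice for a forest whose components have at most $2^tn/j$ vertices. List the components one after another, so that each cut splits at most one of them. For $t=0$, make each component a single set. For $t\ge1$, begin each component with a centroid, as a singleton. Removing it leaves components of at most $2^{t-1}n/j$ vertices, which we order by induction. A cut is covered by that centroid and $t-1$ further vertices. Now take $t=w$.
\end{proof}

We call the sets $B_i$ \emph{pieces}. We read their indices modulo $m$, with $C_0=C_m=\emptyset$. An \emph{arc} is a union of cyclically consecutive pieces, possibly $\emptyset$ or $V$. There are at most $n^2$ arcs. Every edge leaving an arc meets one of the two sets $C_i$ at its ends.

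Group $B_1,\dots,B_m$, in order, into \emph{windows}, closing a window as soon as it has at least $8wn/j$ vertices. The number of windows is at most $j/(8w)+1\le j/(4w)$. The \emph{patch} of a piece or of a window is its union with the two sets $C_i$ at its ends. There are at most $2n$ patches, and each has at most $8wn/j+n/j+2w\le\Lambda$ vertices.

For an arc $A$, define the \emph{hybrid}
\[
H_A(I,J)=(J\cap A)\cup(I\setminus A).
\]
The main lemma gives a path in $\Omega_k$ that stays close to hybrids.

\begin{lemma}\label{lem:main}
Any $I,J\in\Omega_k$ are joined by a path of at most $n^3$ swaps with the following property. For every state $Z$ on the path there are a set $Z'\in\Omega_k$, an arc $A$, and a union $Q$ of seven patches (repetitions allowed) such that
\[
Z\setminus Q=H_A(I,J)\setminus Q\qquad\text{and}\qquad Z'\setminus Q=H_A(J,I)\setminus Q .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
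Fix $Z$, and consider a pair $(I,J)$ whose path visits $Z$. The sets $Z,Z',A,Q$ determine $I$ and $J$ outside $Q$. There are at most $4^{7\Lambda}$ possibilities for $(I\cap Q,J\cap Q)$. So Lemma~\ref{lem:paths} applies with $\ell=n^3$ and $K=n^2(2n)^7\,4^{7\Lambda}$, which gives~\eqref{eq:goal}.

We have $w\le2\log_2(2j)$, so $4^{7\Lambda}\le(2j)^{308n/j}$. The function $\log(2j)/j$ is non-increasing on the positive integers, so $2n\le(2j)^{n/j}$. The theorem follows from~\eqref{eq:goal} and~\eqref{eq:mix}.
\end{proof}

Two tools go into Lemma~\ref{lem:main}. The first restores a few lost vertices. It is the only place where we use $k\le\alpha-j$.

\begin{lemma}\label{lem:repair}
If $Y$ is an independent set with $k-2w\le|Y|\le k$, then some member of $\Omega_k$ agrees with $Y$ outside one patch.
\end{lemma}

\begin{proof}
Let $I^*$ be a maximum independent set. We have $|I^*|-|Y|\ge j$, and there are at most $j/(4w)$ windows. So some window $W$ has $|I^*\cap W|-|Y\cap W|\ge4w$. Take $(Y\setminus W)\cup(I^*\cap W)$ and delete the two sets $C_i$ at the ends of $W$. The result is independent and has at least $(k-2w)+4w-2w=k$ vertices. At most $|Y|\le k$ of them lie outside $W$. Delete vertices in $W$ until exactly $k$ remain.
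\end{proof}

The second tool is a discrete form of the mountain climbing theorem (see~\cite{GPY}). We include the standard parity proof.

\begin{lemma}\label{lem:mountain}
Let $f_0,\dots,f_a$ and $g_0,\dots,g_b$ be integers, where $a,b\ge1$. Suppose $f_0=g_0$ is their minimum and $f_a=g_b$ is their maximum. Call a cell $(p,q)\in[a]\times[b]$ \emph{balanced} if the four numbers
\[
f_{p'}-g_{q'},\qquad p'\in\{p-1,p\},\ q'\in\{q-1,q\},
\]
are neither all positive nor all negative. Then there is a path of distinct balanced cells from $(1,1)$ to $(a,b)$ in which each step changes one coordinate by $1$.
\end{lemma}

\begin{proof}
The case $a=b=1$ is trivial. Otherwise, lower $f_0=g_0$ by $1/3$ and raise $f_a=g_b$ by $1/3$. Move the other terms by less than $1/3$ so that they become distinct. Differences change by less than $1$, so a cell that is now balanced was balanced before.

Label the grid point $(p,q)\in\{0,\dots,a\}\times\{0,\dots,b\}$ by the sign of $f_p-g_q$. Only $(0,0)$ and $(a,b)$ have label zero. Call a side of a cell \emph{crossed} if one end is positive and the other is negative. No side on the boundary of the grid is crossed, since labels are nonnegative where $q=0$ or $p=a$, and nonpositive where $p=0$ or $q=b$.

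The values of $f_p-g_q$ on the two diagonals of a cell have equal sums, so signs cannot alternate around a cell. Thus every cell other than $(1,1)$ and $(a,b)$ has zero or two crossed sides. In each of those two cells, the neighbors of the zero corner have opposite signs, so exactly one side is crossed. Join two cells when they share a crossed side. In this graph $(1,1)$ and $(a,b)$ are the only vertices of odd degree, so a path joins them. Every cell on it has a crossed side and is therefore balanced.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $d(i)=\sum_{t=1}^i(|J\cap B_t|-|I\cap B_t|)$. Since $|I|=|J|$, this is well defined modulo $m$. Choose distinct residues $i_0,i_1$ at which $d$ is minimum and maximum, respectively. Take $a,b\ge1$ with $a+b=m$ and $i_0+a\equiv i_1$. For $0\le p\le a$ and $0\le q\le b$, put
\[
f_p=d(i_0+p),\qquad g_q=d(i_0-q),\qquad A(p,q)=B_{i_0-q+1}\cup\dots\cup B_{i_0+p}.
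\]
Then $A(0,0)=\emptyset$, $A(a,b)=V$, and
\[
|H_{A(p,q)}(I,J)|=k+f_p-g_q,\qquad|H_{A(p,q)}(J,I)|=k-(f_p-g_q).
\]
Lemma~\ref{lem:mountain} gives a path of $t\le ab\le n^2/4$ balanced cells.

Let $(p,q)$ be the $s$-th cell, and put $A_s=A(p-1,q-1)$. The four arcs at its corners differ only on the two pieces $B=B_{i_0+p}$ and $B'=B_{i_0-q+1}$. Among the four hybrids $H_A(I,J)$, one has size at least $k$ and one has size at most $k$. Their common part outside $B\cup B'$ thus has size at most $k$. We can therefore delete vertices of $B\cup B'$ from the first hybrid to reach size exactly $k$. Next delete the two sets $C_i$ at the ends of its arc. This leaves an independent set of size between $k-2w$ and $k$, to which we apply Lemma~\ref{lem:repair}.

We obtain $Z_s\in\Omega_k$ that agrees with $H_{A_s}(I,J)$ outside a set $Q_s$, the union of the patches of $B$, of $B'$ and of one window. The same construction with $I$ and $J$ exchanged gives $Z_s'\in\Omega_k$ that agrees with $H_{A_s}(J,I)$ outside $Q_s$ and one more patch. At the two ends set
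\[
(Z_0,Z_0',A_0,Q_0)=(I,J,\emptyset,\emptyset),\qquad(Z_{t+1},Z_{t+1}',A_{t+1},Q_{t+1})=(J,I,V,\emptyset).
\]

For $0\le s\le t$ we have $A_s\triangle A_{s+1}\subseteq Q_s\cup Q_{s+1}$. So $Z_s$ and $Z_{s+1}$ both agree with $H_{A_s}(I,J)$ outside $Q_s\cup Q_{s+1}$. Join them by Lemma~\ref{lem:exchange}. Every state on this segment agrees with the same hybrid outside the same set, which is a union of at most six patches. It therefore has the required property with $A=A_s$ and $Z'=Z_s'$. The $t+1$ segments have at most $n^3$ swaps in total.
\end{proof}

\section{Optimal Relaxation at Small Density}\label{sec:optimal}

Here we prove Theorem~\ref{thm:optimal}. For $k=1$ we have $\Trelax=1$, so assume $2\le k\le n/10^4$.

List the vertices as $v_1,\dots,v_n$ in order of non-increasing degree. For $i\ge0$ let
\[
W_i=\{v_l:2^i\le l<2^{i+1}\}\qquad\text{and}\qquad b_i=2^{i-5}.
\]
Call $I\in\Omega_k$ \emph{good} if $|I\cap W_i|\le b_i$ for every $i$. The main ingredient bounds the variance on the good states.

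\begin{lemma}\label{lem:local}
For every $f:\Omega_k\to\R$ there is $a\in\R$ with $\sum_{I\text{ good}}(f(I)-a)^2\le4\cE(f)$.
\end{lemma}

Let $P_t=e^{-tL}$ be the kernel of the continuous-time walk. In it, the independent set is formed by $k$ tokens, each of which is removed and reinserted at rate $1$.

\begin{lemma}\label{lem:burnin}
For every $I\in\Omega_k$ we have $\sum_{J\text{ good}}P_{14}(I,J)\ge1/2$.
\end{lemma}

Combining a local inequality with a return estimate is a familiar strategy; see, e.g.,~\cite{BBCG}.

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Take $a$ from Lemma~\ref{lem:local} and put $g=f-a$. Since $1-e^{-14x}\le14x$,
\[
\sum_{I,J}P_{14}(I,J)\bigl(g(I)-g(J)\bigr)^2\le28\cE(f).
\]
Now use Lemma~\ref{lem:burnin}, the inequality $g(I)^2\le2(g(I)-g(J))^2+2g(J)^2$, and the symmetry of $P_{14}$:
\[
\frac12\sum_Ig(I)^2\le\sum_I\sum_{J\text{ good}}P_{14}(I,J)\,g(I)^2\le56\cE(f)+2\sum_{J\text{ good}}g(J)^2\le64\cE(f).
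\]
So $L$ has spectral gap at least $1/128$, which means $\Trelax\le128k$.

For the lower bound, at least $n/2$ vertices have positive probability of being occupied under $\pi$, and these probabilities sum to $k$. So some vertex has probability $p\in(0,1/2]$. Its indicator has variance at least $p/2$, and the denominator in~\eqref{eq:variational} is at most $p/k$.
\end{proof}

To prove Lemma~\ref{lem:local} we introduce weights that taper to zero outside the good states. For integers $x\ge0$ put
\[
r_i(x)=\begin{cases}0&\text{if }i<5,\\ \max\bigl\{0,\ \min\{1,\,2-x/b_i\}\bigr\}&\text{if }i\ge5.\end{cases}
\]
Give an independent set $S$ the weight
\[
\omega(S)=\prod_i\ \prod_{x=0}^{|S\cap W_i|-1}r_i(x)\ \in[0,1].
\]
Good states have weight $1$. We read $\omega(S+v)$ as zero unless $v\in\Free(S)$, and we omit terms of weight zero from all sums. For $\omega(S)>0$ put $r_v(S)=\omega(S+v)/\omega(S)\in[0,1]$.

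\begin{claim}\label{clm:room}
If $\omega(S)>0$ and $|S|<k$, then $r_v(S)=1$ for more than $n/2$ vertices $v$.
\end{claim}

\begin{proof}
The set $S$ avoids $W_i$ for $i<5$, and it has at most $2b_i=2^{i-4}$ vertices in $W_i$ for $i\ge5$. A vertex of $W_i$ has degree at most the average degree of the $2^{i-1}$ vertices of $W_{i-1}$. Hence
\[
\sum_{v\in S}\deg(v)\le\frac18\sum_{v\in V}\deg(v)<\frac n4 .
\]
A vertex $v\in\Free(S)$ with $r_v(S)<1$ lies in some $W_i$ with $i<5$ or with $|S\cap W_i|>b_i$. These classes contain at most $31+32|S|$ vertices. In total, fewer than $n/4+33k<n/2$ vertices have $r_v(S)<1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Below, $I$, $S$ and $R$ denote sets of positive weight and of sizes $k$, $k-1$ and $k-2$. Extend $f$, first to the sets $Y=S$ and then to the sets $Y=R$, by
\[
f(Y)=\frac{\sum_vr_v(Y)f(Y+v)}{\sum_vr_v(Y)} .
\]
Put $D_v(Y)=f(Y+v)-f(Y)$, so that
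\begin{equation}\label{eq:centered}
\sum_vr_v(Y)D_v(Y)=0 .
\end{equation}
Define the second difference
\[
H_{uv}(R)=D_u(R+v)-D_u(R)=D_v(R+u)-D_v(R).
\]
With all sums over pairs taken over ordered pairs, let
\begin{gather*}
e_1=\sum_{S,v}\omega(S+v)D_v(S)^2,\qquad e_2=\sum_{R,v}\omega(R+v)D_v(R)^2,\\
e_3=\sum_{R,u,v}\omega(R+u+v)H_{uv}(R)^2 .
\end{gather*}
A weighted mean minimizes the weighted sum of squares, and $\omega\le1$. So~\eqref{eq:form} gives $e_1\le\cE(f)$.

Consider the operator $(L_\omega f)(I)=\sum_{u\in I}D_u(I-u)$ on $\ell^2(\omega)$. By~\eqref{eq:centered} it is self-adjoint, with $\langle f,L_\omega f\rangle_\omega=e_1$. Its kernel consists of the constants, because the $k$-sets of positive weight are connected by swaps. To see this, take $u\in I\setminus I'$ and $u'\in I'\setminus I$. By Claim~\ref{clm:room} some vertex can be added to both $I-u$ and $I'-u'$ while keeping the weights positive, and this increases the intersection.

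It now suffices to prove
\begin{equation}\label{eq:bochnergoal}
\|L_\omega f\|_\omega^2\ge e_1/4\qquad\text{for all }f.
\end{equation}
Indeed, every nonzero eigenvalue of $L_\omega$ is then at least $1/4$. With $a$ the $\omega$-mean of $f$, this gives $\sum_I\omega(I)(f(I)-a)^2\le4e_1\le4\cE(f)$.

\medskip\noindent\emph{Step 1: a Bochner-type identity.}
Expanding the square gives
\[
\|L_\omega f\|_\omega^2=e_1+\sum_{R,u,v}\omega(R+u+v)\,D_u(R+v)\,D_v(R+u).
\]
In $e_3$, write $H_{uv}(R)^2=\bigl(D_u(R+v)-D_u(R)\bigr)\bigl(D_v(R+u)-D_v(R)\bigr)$ and expand. The two mixed terms sum to zero, by~\eqref{eq:centered} at $R+v$ and at $R+u$. Therefore
\begin{equation}\label{eq:bochner}
\|L_\omega f\|_\omega^2=e_1+e_3-\Gamma,\qquad\text{where }\ \Gamma=\sum_{R,u,v}\omega(R+u+v)\,D_u(R)\,D_v(R).
\end{equation}

\medskip\noindent\emph{Step 2: reduction to the edges of the tree.}
Fix $R$. Write $r_v=r_v(R)$ and $y_v=r_vD_v(R)$, and consider only vertices with $r_v>0$. For a class $W_i$ containing such a vertex, let $x=|R\cap W_i|$ and $\theta_i=r_i(x+1)/r_i(x)\in[0,1]$. By the definition of $r_i$,
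\begin{equation}\label{eq:taper}
\text{either}\quad\theta_i\ge\tfrac12,\qquad\text{or}\quad\theta_i=0\ \text{ and }\ \sum_{v\in W_i}r_v\le|W_i|/b_i\le32 .
\end{equation}
Put $\theta_{uv}=\theta_i$ if $u$ and $v$ both lie in $W_i$, and $\theta_{uv}=1$ if they lie in different classes. If $u$ and $v$ are distinct and non-adjacent, then $\omega(R+u+v)=\omega(R)r_ur_v\theta_{uv}$. Otherwise this weight is zero. Since $\sum_vy_v=0$,
\[
\sum_{u,v}\theta_{uv}y_uy_v=-\sum_i(1-\theta_i)\Bigl(\sum_{v\in W_i}y_v\Bigr)^2\le0 .
\]
Subtract from this sum the diagonal terms, which are nonnegative, and the terms of adjacent pairs. Root the tree arbitrarily, and let $c,c'$ range over the children of $v$. The contribution of $R$ to $\Gamma$, divided by $\omega(R)$, is then at most
\begin{equation}\label{eq:edges}
2\sum_v|y_v|\sum_c|y_c|\ \le\ 8\sum_vr_vD_v(R)^2+\frac18\sum_v\sum_{c,c'}r_cr_{c'}D_c(R)^2 .
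\end{equation}
Here we used $2st\le8s^2+t^2/8$, the bound $r_v\le1$, and the Cauchy--Schwarz inequality.

\medskip\noindent\emph{Step 3: pairs of siblings.}
We bound $\sum_R\omega(R)\sum_v\sum_{c,c'}r_cr_{c'}D_c(R)^2$. First take the pairs with $c'=c$ or $\theta_{cc'}=0$. By~\eqref{eq:taper}, for fixed $R$ and $c$ their values $r_{c'}$ sum to at most $32$. Each $c$ has at most one parent, so these pairs contribute at most $32e_2$.

Siblings are non-adjacent. For every other pair, \eqref{eq:taper} therefore gives
\[
\omega(R)\,r_cr_{c'}D_c(R)^2\le4\,\omega(R+c+c')\bigl(D_c(R+c')^2+H_{cc'}(R)^2\bigr).
\]
Since $r_v>0$, the set $R$ contains no child of $v$. Thus $c'$ is the only sibling of $c$ in $R+c'$, and the pair $(R+c',c)$ determines $(R,v,c,c')$. These pairs therefore contribute at most $4e_1+4e_3$. With~\eqref{eq:edges} we obtain
\begin{equation}\label{eq:gamma}
\Gamma\le12e_2+\tfrac12e_1+\tfrac12e_3 .
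\end{equation}

\medskip\noindent\emph{Step 4: the term $e_2$ is small.}
By Claim~\ref{clm:room}, $\sum_v\omega(R+u+v)\ge\frac n2\,\omega(R+u)$. Also $D_u(R)^2\le2D_u(R+v)^2+2H_{uv}(R)^2$, and each $S$ can be written as $R+v$ in $k-1$ ways. Hence
\[
\frac n2\,e_2\le\sum_{R,u,v}\omega(R+u+v)D_u(R)^2\le2(k-1)e_1+2e_3 .
\]
Since $k\le n/10^4$, this gives $12e_2\le\frac14e_1+\frac12e_3$. Together with~\eqref{eq:bochner} and~\eqref{eq:gamma}, it proves~\eqref{eq:bochnergoal}.
\end{proof}

It remains to show that the walk reaches a good state quickly.

\begin{proof}[Proof of Lemma~\ref{lem:burnin}]
Let $\beta(I)=n-|\Free(I)|$. For $u\in I$, let $p_u$ be the number of vertices whose only neighbor in $I$ is $u$. If $t$ vertices have two or more neighbors in $I$, then counting edges in a forest gives $2t\le k+t-1$, so $t<k$. Hence $\sum_{u\in I}p_u\ge\beta(I)-2k$.

Removing $u$ lowers $\beta$ by $1+p_u$. Reinserting the token raises $\beta$ by less than $3$ on average, because the forest induced by $\Free(I-u)$ has average degree less than $2$. So the drift of $\beta$ in continuous time satisfies
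\[
-(L\beta)(I)\le\sum_{u\in I}(2-p_u)\le4k-\beta(I).
\]
Let $(X_s)$ be the continuous-time walk from any start. It follows that $\E\beta(X_7)\le ne^{-7}+4k$. Moreover, $\beta(X_s)+4k(14-s)$ is a nonnegative supermartingale on $[7,14]$. By the maximal inequality, $\beta$ reaches $n/2$ during $[7,14]$ with probability at most $2e^{-7}+64k/n<0.01$.

Let $Y_i$ count the tokens that are in $W_i$ at time $7$ and are not updated during $[7,14]$. Let $Y_i'$ count the updates during $[7,14]$ that start from a state with $\beta<n/2$ and put a token in $W_i$. If $\beta$ stays below $n/2$, then $|X_{14}\cap W_i|\le Y_i+Y_i'$.

Given $X_7$, the variable $Y_i$ is binomial, with at most $2^i$ trials and success probability $e^{-7}$. The updates counted by $Y_i'$ occur at rate at most $2k\cdot2^i/n$, so $Y_i'$ is dominated by a Poisson variable of mean $14k\cdot2^i/n$. With $q=0.0014$, each of these two variables is at least $l$ with probability at most $(q2^i)^l/l!$.

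Take $l=\lfloor2^{i-6}\rfloor+1$. For $i\le5$ the bounds sum to $63q<0.09$. For $i\ge6$ the bound is at most $(64eq)^l\le4^{-l}$. The values of $l$ are then distinct and at least $2$, so these bounds sum to at most $1/12$. Thus, with probability at least $1-0.01-2(0.09+1/12)>1/2$, the function $\beta$ stays below $n/2$ and $Y_i,Y_i'\le b_i/2$ for all $i$. On this event $X_{14}$ is good.
\end{proof}

\section{Proof of Corollary~\ref{cor:threshold}}\label{sec:cor}

Parts (a) and (b) follow from Theorems~\ref{thm:upper} and~\ref{thm:lower}. Part (c) needs only a simple example.

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
For (a), apply Theorem~\ref{thm:upper} with $j=\alpha-k\ge\varepsilon n/2$. This gives $\Tmix\le(2n)^{2C/\varepsilon}$.

For (b), let $\varepsilon_0=c/2$ and apply Theorem~\ref{thm:lower} with large $n$ and $j=\lceil\varepsilon n\rceil\le2\varepsilon n$. The resulting tree has $n'$ vertices, where $2\varepsilon n\le n'\le n$, and $k\le(1/2-\varepsilon)n'$. Its relaxation time is at least $(2\varepsilon n)^{c/(2\varepsilon)}\ge(n')^{c/(4\varepsilon)}$. Now use~\eqref{eq:mix}.

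For (c), take an edge $uv$ and attach $m$ pendant paths of length two at each of $u$ and $v$. Also join $u$ to the center of a star with $s\ge2$ leaves. Then $n=4m+s+3$ and $\alpha=2m+s+1$. We can choose $m=\Omega_\rho(n)$ and $s$ so that $\alpha/n\to\rho$. Take $k=\alpha$.

A maximum independent set consists of the $s$ leaves of the star, one of $u$ and $v$, and one of the two new vertices on each pendant path. There are $2^m$ such sets containing $u$, and $2^m$ containing $v$. Exactly one swap joins the two classes: it exchanges $u$ and $v$ when all the outer ends of the paths are occupied. Applying~\eqref{eq:variational} to the indicator of $u$ gives $\Trelax\ge2^{m-1}$, and~\eqref{eq:mix} completes the proof.
\end{proof}

\end{document}
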